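# Shortest Paths in Linear Cooperating Systems with $q\ge 3$ Local States Can Have Length $q^{n-o(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability in cooperating systems stays PSPACE-complete when the subsystems are arranged in a line. This leaves open whether a line at least lowers the base of the exponential blow-up. For every fixed $q\ge3$ we construct linear systems of $n$ components, each with at most $q$ local states, in which the shortest path to some reachable state has length $q^{\,n-O(\sqrt{n\log n})}$. As there are at most $q^n$ global states, the base is optimal. The bound follows from a simulation of linear bounded automata with $s$ cells and $q$ tape symbols by $s+o(s)$ components with at most $q$ states. If one component may have polynomial size, then the Strong Exponential Time Hypothesis also rules out deciding reachability in time $(q-\varepsilon)^n$ times a polynomial.

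## 1 Introduction

A system of $n$ cooperating components with $q$ local states each has $q^n$ global states, and exhaustive search decides reachability in about that many steps. One may hope to do better when the components communicate in a simple pattern. Majster-Cederbaum and Semmelrock [9] showed that the problem remains PSPACE-complete if the pattern is a line or a star. We ask how far their result for lines can be strengthened: how much of the state space explosion survives in a line?

Their reduction turns each tape cell of a Turing machine with state set $P$ and tape alphabet $\Gamma$ into a component with $q=(|P|+1)|\Gamma|$ states. Only about $|\Gamma|^n$ of the $q^n$ global states are reachable. Some loss of this kind looks unavoidable. An interaction sees only two neighbors, so a component seems to need a local state that distinguishes a signal from resting data. The obvious counter, for example, spends one state on the carry and has paths of length about $(q-1)^n$ (Example 1).

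We show that the loss can be avoided. For every fixed $q\ge3$ the following hold.

1. Acceptance of an input of length $s$ by a fixed linear bounded automaton with $q$ tape symbols reduces to reachability in a line of $s+O(\sqrt{s\log s})$ components with at most $q$ states each (Theorem 3).
2. In lines of $n$ components with at most $q$ states each, the greatest distance from the initial state to a reachable state is $q^{\,n-O(\sqrt{n\log n})}$ (Theorem 4). This is unconditional.
3. Suppose that the first component of the line may have polynomial size. Under the Strong Exponential Time Hypothesis (SETH), no algorithm decides reachability in time $(q-\varepsilon)^n$ times a polynomial (Theorem 5).

The components may differ from position to position and may be nondeterministic. We claim nothing for $q=2$.

Almost all our components obey the single rule $(a,a+1)\to(a+1,a)$ modulo $q$, and all $q$ values serve as data. Stored data can therefore change at any time. However, every such change lowers a potential that can be tracked with logarithmically many bits. Small controllers, placed far apart, use this potential to reject the runs in which data has changed.

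Section 2 fixes the notation. Section 3 builds arbitrary finite controls from components with three states, and Section 4 constructs the storage. Section 5 combines the two and derives the lower bounds. Related work is discussed in Section 6.

## 2 Interaction Systems and Chains

We use the interaction systems of Gössler and Sifakis [3] in the form given in [9].

**Definition 1.** An **interaction system** has components $1,\dots,n$. Component $i$ has its own set of **ports** and a finite transition system, with an initial state, whose transitions are labeled by these ports. An **interaction** is a nonempty set of ports with at most one port per component. The system specifies a set of interactions that covers all ports.

A **global state** is a tuple of local states. In a global transition an interaction is chosen, each participating component takes a transition labeled by its port, and the other components stay put. The **distance** of a reachable global state is the length of a shortest path to it from the initial state.

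The system is **linear** if the graph that joins components sharing an interaction is a path. We write $D_q(n)$ for the greatest distance that occurs in a linear system with $n$ components of at most $q$ local states each.

Clearly $D_q(n)<q^n$. We describe linear systems by the words that neighbors exchange.

**Definition 2.** A **transducer** is a finite automaton with one initial state, one final state, and nonempty left and right alphabets. Each transition carries a left letter $?a$, a right letter $!a$, or nothing. Its **relation** consists of the pairs (left word, right word) on the paths from the initial to the final state.

A **chain** is a sequence $T_1,\dots,T_n$ of transducers in which the right alphabet of $T_i$ is the left alphabet of $T_{i+1}$. A **step** is one of the following:

- a transition $!a$ of some $T_i$ together with a transition $?a$ of $T_{i+1}$;
- an unlabeled transition of one transducer;
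- a transition $?a$ of $T_1$, or a transition $!a$ of $T_n$.

The chain **accepts** $(u,v)$ if some sequence of steps leads from the initial states to the final states while spelling $u$ at the left end and $v$ at the right end.

We write $\rho;\sigma$ for the composition "first $\rho$, then $\sigma$", and $\rho^{-1}$ for the converse of $\rho$.

**Lemma 1.** The pairs accepted by a chain form the composition of the relations of its transducers.

*Proof.* An accepting run projects to a path in each transducer, and neighboring paths spell the same word on their common side. Conversely, take a run of $T_1,\dots,T_{n-1}$ with right word $w$ and a path of $T_n$ with left word $w$. Cut both at the letters of $w$, alternate the pieces, and perform the letters of $w$ jointly. The claim follows by induction. ∎

In particular, a transducer can be replaced by any chain with the same relation.

**Remark 1.** A chain with $n\ge2$ yields a linear interaction system. Discard the left letters of $T_1$ and the right letters of $T_n$, together with their transitions. Take the remaining letters as ports, and pair $!a$ of $T_i$ with $?a$ of $T_{i+1}$. Unlabeled transitions get a port that forms an interaction by itself. The tuple of final states is reachable iff the chain accepts the pair of empty words.

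**Example 1.** Take states $0,\dots,q-1$, with $0$ initial and final. Add transitions $?a$ from $i$ to $i+1$ for $i<q-1$, and a transition $!a$ from $q-1$ to $0$. This transducer relates $a^{(q-1)k}$ to $a^k$. Place $n-2$ copies between a source of letters and a sink that needs one letter. This shows $D_q(n)\ge(q-1)^{n-2}$.

## 3 Finite Control with Three Local States

Call a relation on binary words **realizable** if it is accepted by a chain of transducers with at most three states each. Realizable relations are closed under composition and, by mirroring the chain, under converse. We show that the relation of every transducer with binary alphabets is realizable.

The identity is the relation of the transducer
$$e\xrightarrow{!0}A\xrightarrow{?0}e,\qquad e\xrightarrow{?1}B\xrightarrow{!1}e,$$
with $e$ initial and final. Small changes give the following relations. A morphism fixes any letter that is not mentioned.

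- Exchanging the right letters gives the bitwise **complement**.
- A loop $!1$ at $e$ gives $\mathit{Ins}$, which inserts ones anywhere. Its converse $\mathit{Del}$ deletes any choice of ones.
- Adding $A\xrightarrow{?1}B$ gives $\mathit{Pad}$, which replaces any choice of ones by $01$.
- Removing $e\xrightarrow{?1}B$ from $\mathit{Pad}$ gives the morphism $1\mapsto01$. Reversing all its transitions gives $1\mapsto10$.
- Making $B$ the initial state of the identity prepends a one. By complement, reversal and composition, any fixed word can be prepended or appended.

Let $\mu_r$ be the morphism $0\mapsto0^r$. For $i\ne j$ let $\kappa_{i,j}$ be the morphism $0\mapsto0^i1$, $1\mapsto0^j1$. We call a factor $0^i1$ with maximal $i$ a **gap** of length $i$.

**Lemma 2.** All $\mu_r$ with $r\ge1$ and all $\kappa_{i,j}$ are realizable.

*Proof.* The morphism $\kappa_{0,1}$ is $1\mapsto10$ followed by the complement. For $i<j$ we get $\kappa_{i,j}$ from $\kappa_{0,1};\mu_{j-i}$ by applying $1\mapsto01$ a further $i$ times. Complementing first gives $\kappa_{j,i}$. So $\kappa_{i,j}$ is realizable whenever $\mu_{|i-j|}$ is.

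We use induction on $r$, where $\mu_1$ is the identity. Let $r\ge2$ and $t=r^2-r+1$. We claim that
$$\mu_r=\kappa_{r^2,t}\,;\,\mathit{Ins}\,;\,\kappa_{r,t}^{-1}.$$
On the right-hand side, $\mathit{Ins}$ has to cut every gap into gaps of lengths $r$ and $t$. A gap of length $t$ must stay whole, since $r\nmid t$. A gap of length $r^2$ cannot contain a part of length $t$, since the remainder $r-1$ would be positive and smaller than $r$. So it is cut into $r$ gaps of length $r$, which proves the claim.

Since $r^2-t=r-1$ and $t-r=(r-1)^2$, the two codes need only $\mu_{r-1}$ and $\mu_{r-1};\mu_{r-1}$. ∎

For $p\ge1$, let $\mathit{Or}_p$ be the function, defined on words of length divisible by $p$, that replaces each group of $p$ consecutive bits by their disjunction.

**Lemma 3.** $\mathit{Or}_p$ is realizable.

*Proof.* Let $c=2p$. We claim that
$$\mathit{Or}_p=\kappa_{c,c+1}\,;\,\mathit{Del}\,;\,\mathit{Pad}^{\,p-1}\,;\,\kappa_{pc,\,pc+p}^{-1}.$$
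The final one of the encoded word cannot be deleted, as decoding would fail. Each gap that reaches the last stage therefore arises by joining $t\ge1$ consecutive gaps and adding between $0$ and $p-1$ zeros. Its length must be $pc$ or $pc+p$.

If $t<p$, the length is at most $(p-1)(c+2)=pc-2$. If $t>p$, it is at least $pc+2p$. So $t=p$, and the joined gap has length $pc+w$, where $w$ is the number of ones in the group. It can be padded to $pc$ iff $w=0$, and to $pc+p$ iff $w\ge1$. ∎

For $R\subseteq\{0,1\}^p\times\{0,1\}^{p'}$ with $p,p'\ge1$, let $R^*$ consist of the pairs $(x_1\cdots x_k,\ y_1\cdots y_k)$ with $k\ge0$ and all $(x_i,y_i)\in R$.

**Lemma 4.** Every such $R^*$ is realizable.

*Proof.* We call the positions $0,\dots,p-1$ within a group **tracks**. For $0\le t<r$, the morphism $U_{r,t}$ that maps each bit $b$ to $0^t\,b\,0^{r-1-t}$ is composed of $\mu_r$, $1\mapsto01$ and $1\mapsto10$. If $r$ is coprime to $p$, then $U_{r,t};\mathit{Or}_p$ is defined exactly on the words of length divisible by $p$. It maps groups of $p$ bits to groups of $r$ bits and sends track $i$ to track $\lfloor(ri+t)/p\rfloor$. Two cases are of use.

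- For $r=p+1$ it inserts a constant $0$ as track $p-t$.
- For $r=p-1$ it replaces tracks $t$ and $t+1$ by their disjunction.

By complementing before and after, we can also insert a constant $1$ and form the conjunction of adjacent tracks. The converse of an insertion tests a track for a constant and removes it. We derive four more operations, each at any position and with the other tracks unchanged.

*Duplicate a track.* Double all bits, using $\mu_2$ and the complement. Then merge all pairs but one by disjunction.

*Forget one of at least two tracks.* Insert a $1$ next to it, form the disjunction, and remove the constant $1$. The converse operation inserts a track with arbitrary content.

*Negate a track $x$.* Insert an arbitrary $y$ and duplicate to obtain $x,x,y,y,y$. Test that the disjunction of the second and third is $1$, which leaves $x,y,y$. Test that the conjunction of the first two is $0$. This leaves $y=\neg x$.

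*Exchange adjacent tracks.* We use the standard planar crossover [10]. For an available binary gate $\circ$, duplication lets us map $(x,y)$ to $(x\circ(x\circ y),\ (x\circ y)\circ y)$. With NAND as the gate, one further NAND gives $x\oplus y$. With $\oplus$ as the gate, the result is $(y,x)$.

Hence any Boolean circuit can be evaluated on every group. To realize $R^*$, add $p'$ arbitrary tracks, compute membership in $R$ on a further track, test that it is $1$, and forget the first $p$ tracks. ∎

**Theorem 1.** The relation of every transducer $T$ with binary alphabets is realizable.

*Proof.* Encode the states of $T$ by binary words $\langle p\rangle$ of equal length, and the five possible labels by three bits. Encode a transition from $p$ to $p'$ with label $\lambda$ as $\langle p\rangle\langle\lambda\rangle\langle p'\rangle$.

Let $F$ be the following relation. Prepend the code of the initial state, and append the code of the final state followed by $000$. Cut the result into groups of the form $\langle p'\rangle\langle p\rangle\langle\lambda\rangle$ and test $p'=p$ in each group, using Lemma 4. Then remove the added words. On encoded sequences of transitions, $F$ is the identity restricted to the paths from the initial to the final state.

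Let $\pi_!$ first replace the code of each transition of $T$ by $0011$ if its label is $!0$, by $0001$ if its label is $!1$, and by $1111$ otherwise. Then let it apply $\mathit{Del};\kappa_{2,3}^{-1}$. Joining two runs of zeros would give a run of length at least four. So exactly one $1$ survives after each run of zeros, and no other $1$ survives. Thus $\pi_!$ maps a sequence of transitions to its right word.

Define $\pi_?$ likewise for the left word. The relation of $T$ is $\pi_?^{-1};F;\pi_!$. ∎

## 4 Storage without Reserved States

Fix $q\ge3$ and $m\ge1$. Values and letters in this section lie in $\mathbb Z_q$, and $\bar1$ denotes $-1$. Note that $\bar1,0,1$ are distinct.

Take $m$ transducers with state set $\mathbb Z_q$ and transitions $a\xrightarrow{!a}a+1$ and $a+1\xrightarrow{?a}a$ for all $a$. In the first one, rename each left letter $a$ to $-a-1$. We call this chain a **block**. Its final state is $0^m$, and so is its initial state unless we say otherwise.

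We regard a state $z=z_1\cdots z_m$ as a row of **particles** of types $z_1,\dots,z_m$. There are three kinds of steps.

- A **swap** turns adjacent particles $(a,a+1)$ into $(a+1,a)$.
- The right letter $a$ removes a particle of type $a$ from position $m$ and inserts a new particle of type $a+1$ there.
- The left letter $a$ removes a particle of type $-a$ from position $1$ and inserts a new particle of type $-a-1$ there.

The swaps are the fully biased dynamics of the ABC model [2], with $q$ species. The reflection $z^\dagger=(-z_m,\dots,-z_1)$ preserves swaps and exchanges the left letter $a$ with the right letter $a$. So every statement about one side holds for the other. Note also that the number of particles of each type depends only on the initial state and the letters performed so far.

**Writing and reading.** Suppose that the last $\ell$ particles all have type $a$. The right word $a^\ell$ can replace them by particles of type $a+1$: each new particle is swapped to the left past the remaining old ones. We call this a **rotation** of the suffix. For $x,y\in\mathbb Z_q^m$ we define two **canonical runs**.

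- *Writing* leads from $0^m$ to $x$. In stage $j=1,\dots,m$, rotate the suffix from position $j$ at least once, stopping as soon as its type is $x_j$. The resulting right word is $W(x)$.
- *Reading* leads from $y$ to $0^m$. In stage $j=m,\dots,1$, rotate the suffix from position $j+1$, if it is nonempty, zero or more times until its type is $y_j$. Then rotate the suffix from position $j$ once. After stage $1$, rotate the whole block zero or more times until its type is $0$. The resulting right word is $R(y)$.

The block is free to deviate from these runs.

**Example 2.** Let $q=3$ and $m=2$. Then $W(01)=0011220$ and $R(10)=01122$. The block can perform $W(01)$, swap $01$ to $10$, and perform $R(10)$. So the word that is read need not be the word that was written.

To detect such changes we use
$$H(x)=|\{(i,j): i<j,\ x_j=x_i+1\}|.$$

**Definition 3.** The **checksum** $\chi(x)$ consists of $H(x)$, the symbol $x_m$, and the number of occurrences of each symbol in $x$. A **session** is a word $W(x)R(y)$ with $\chi(x)=\chi(y)$. It is **faithful** if $x=y$.

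**Remark 2.** In a session, $x$ and $y$ have the same symbol counts. So every prefix of a session changes the particle counts as the canonical runs do. In particular, it adds at most $m$ particles of any type, and the whole session has net effect zero. Moreover, the last letter of a session is $\bar1$, and every other letter $a$ is followed by $a$ or $a+1$. At the junction of $W(x)$ and $R(y)$ this uses $x_m=y_m$.

**Lemma 5.** Suppose that the block starts in $0^m$ and performs a session $W(x)R(y)$ on the right, with arbitrary swaps and no left letter. Then $x=y$.

*Proof.* Particles of equal type never swap, and all insertions and removals take place at the right end. So the particles of each type form a stack.

Consider the $m$ particles present just after $W(x)$, and name the $i$-th particle of type $a$ from the left $(a,i)$. It was inserted by the last letter of $W(x)$ that raises the count of type $a$ from $i-1$ to $i$. It is removed by the first letter of $R(y)$ that lowers this count from $i$ to $i-1$. These letters do not depend on the swaps, so they exist and are the same as in the canonical runs.

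In the canonical runs, the particle at position $j$ of $x$ is inserted in stage $j$ of writing, and the particle at position $j$ of $y$ is removed in stage $j$ of reading. Hence, in the given run too, listing the $m$ particles by increasing insertion time spells $x$, and listing them by decreasing removal time spells $y$.

Suppose that the two lists disagree on a pair, so that $P$ is both inserted and removed before $P'$. When $P'$ is inserted, $P$ lies to its left. When $P$ is removed, it lies to the right of $P'$. So the two have swapped with $P$ on the left, and their types are $a$ and $a+1$ for some $a$. This pair is counted in $H(x)$. It is not counted in $H(y)$, because $a\ne a+2$.

A pair on which the lists agree contributes equally to $H(x)$ and $H(y)$. Since $H(x)=H(y)$, the lists agree on every pair, and $x=y$. ∎

**Messages.** An empty block also has to carry messages between its two sides. For an integer $d\ge0$ put $k=m+1+d$ and
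$$\mathit{send}(d)=0^k\,\bar1^{\,k+1}\,0,\qquad \mathit{recv}(d)=\bar1^{\,k}\,0^{k+1}\,\bar1.$$

**Definition 4.** An **active** word is empty, or it is $S\,\mathit{send}(d)$ followed by a passive word, where $S$ is empty or a session. A **passive** word is empty, or it is $\mathit{recv}(d)$ followed by an active word. Such words are given together with their decomposition. The numbers $d$ are their **messages**.

**Lemma 6.** Let $u$ be active and $v$ passive. The block accepts $(u,v)$ iff $u$ and $v$ have the same sequence of messages and all their sessions are faithful.

*Proof.* For the "if" part, perform the sessions canonically and pass the particles of a message one at a time. A left letter $0$ inserts a particle $\bar1$, which crosses the zeros and is removed by a right letter $\bar1$. Symmetrically, a right letter $0$ inserts a particle $1$, which is removed by a left letter $\bar1$.

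For the converse, consider an accepting run. If $u$ is empty, then so is $v$, because the state $0^m$ enables neither a swap nor the right letter $\bar1$. So let $u=S\,\mathit{send}(d)\,u'$.

*The right side does nothing until $S$ is complete.* If $v$ is nonempty, each of its first $m+1$ letters removes a particle $\bar1$ and inserts a $0$. By Remark 2, a prefix of $S$ adds at most $m$ particles $\bar1$. So the right side performs at most $m$ letters during $S$. At the end of $S$ the net number added is zero, so it has performed none. By the reflection of Lemma 5, $S$ is empty or faithful, and the block is then in state $0^m$.

*The messages agree.* The left side must next remove a particle $1$, which only the right side can supply. Hence $v=\mathit{recv}(d')\,v'$ for some $d'$. Put $k=m+1+d$ and $k'=m+1+d'$.

While both sides are within these two messages, particles $\bar1$ enter only on the left, and particles $1$ enter only on the right. The pair $(\bar1,1)$ cannot swap, so every $\bar1$ lies to the left of every $1$. Thus the left side can remove a $1$ only when no $\bar1$ is present, and the right side can remove a $\bar1$ only when no $1$ is present.

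Consider the moment at which the left side first removes a $1$. The right side has inserted a $1$, so it has performed $\bar1^{\,k'}$. It has not performed the last letter of $\mathit{recv}(d')$, because no $1$ has been removed before. No $\bar1$ is present, and the left side has inserted $k$ of them. Therefore $k=k'$.

*Both sides finish in step.* The last letter of $\mathit{recv}(d)$ needs a further particle $\bar1$, which is supplied by the last letter of $\mathit{send}(d)$. By then all $k+1$ particles $1$ have been inserted and removed. If $u'$ is nonempty, it begins by removing a $1$, so it cannot start before $\mathit{recv}(d)$ is complete. At that moment the block is in state $0^m$.

The rest of the run accepts $(u',v')$, with $u'$ passive and $v'$ active. Reflection and induction on the number of messages finish the proof. ∎

**A binary interface.** The block uses $q$ letters, whereas Theorem 1 speaks about binary words. We translate in two stages.

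Let $\varphi$ be the morphism $\bar1\mapsto10$, whose images use only the letters $0,\dots,q-2$. It is the relation of a transducer with the $q$ states $e,p_0,\dots,p_{q-2}$, where $e$ is initial and final, and the transitions
$$e\xrightarrow{!1}p_1\xrightarrow{?1}e,\qquad p_1\xrightarrow{?\bar1}p_0,\qquad e\xrightarrow{?a}p_a\xrightarrow{!a}e\quad(a\ne1,\bar1).$$
Let $\psi$ be the injective morphism $a\mapsto0^a1$ for $0\le a\le q-2$. It is given on the same states by
$$e\xrightarrow{?a}p_a,\qquad p_a\xrightarrow{!0}p_{a-1}\quad(a>0),\qquad p_0\xrightarrow{!1}e.$$

Write $[w]=\psi(\varphi(w))$. Attach these two transducers on the right of a block, and their mirror images on the left. The result is an **extended block** of $m+4$ transducers with $q$ states. It accepts exactly the pairs $([u],[v])$ for which the block accepts $(u,v)$. Although $\varphi$ is not injective, it causes no confusion on the words we use.

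**Lemma 7.** Let $u$ be active and $v$ passive.

a) The extended block accepts $([u],[v])$ iff the block accepts $(u,v)$.

b) Let $u=W(x)u_0$ begin with a session $W(x)R(y)$. The extended block with initial contents $x^\dagger$ accepts $([u_0],[v])$ iff the block, started in $0^m$, accepts $(u,v)$.

*Proof.* a) The "if" part is clear. Suppose that the block accepts $(\tilde u,\tilde v)$ with $\varphi(\tilde u)=\varphi(u)$ and $\varphi(\tilde v)=\varphi(v)$.

Let $E(w)$ be the number of letters $0$ in $w$ minus the number of letters $\bar1$. On either side, the letter $0$ removes a particle of type $0$, the letter $\bar1$ inserts one, and no other letter affects their number. Hence $E(\tilde u)+E(\tilde v)=0$. Also $E(u)=E(v)=0$, by Remark 2 and the form of the messages.

The preimages of a word under $\varphi$ arise by contracting some of its factors $10$ to $\bar1$. In $u$ and $v$ the letter $1$ occurs only in sessions, where it is followed by $1$ or $2$. As $2\ne0$, neither word has a factor $10$, so they are the fully contracted preimages. Thus $\tilde u$ and $\tilde v$ arise from $u$ and $v$ by replacing some letters $\bar1$ with $10$. Each replacement raises $E$ by $2$, so there is none.

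b) Prefix a run from $x^\dagger$ with the canonical run for $W(x)$ on the left, and apply a). Conversely, if the block accepts $(u,v)$, then the run built in the "if" part of Lemma 6 passes through $x^\dagger$ after $W(x)$, before any right letter. ∎

## 5 Lower Bounds for Reachability in Linear Systems

Throughout this section $q\ge3$ is fixed, and constants may depend on it.

A **tape** of length $s\ge2$ has cells $1,\dots,s$ with contents in $\mathbb Z_q$, and end markers $\vdash$ and $\dashv$ at positions $0$ and $s+1$. The head starts at position $1$. An **instruction** is a triple $(\gamma,\gamma',T)\in\mathbb Z_q\times\mathbb Z_q\times\{-1,+1\}$, or one of $(\vdash,\vdash,+1)$ and $(\dashv,\dashv,-1)$. It means "read $\gamma$, write $\gamma'$, move by $T$". A sequence of instructions is **valid for** $x\in\mathbb Z_q^s$ if, starting with contents $x$, every instruction finds its symbol $\gamma$ under the head. Instructions are encoded by binary words of a fixed length.

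We construct a chain $\mathit{Tape}(x)$ that checks validity. Let $m=\lceil\sqrt{s\log s}\,\rceil$ and $g=\lceil s/m\rceil$. Pad $x$ with zeros and cut it into segments $x^1,\dots,x^g$ of length $m$. The chain has the form
$$C_0\ B_0\ C_1\ B_1\ \cdots\ C_g\ B_g\ C_{g+1}.$$
Each $B_j$ is an extended block. Initially $B_0$ holds $0^m$, and $B_j$ holds $x^j$ for $j\ge1$.

The idea is that the controller $C_j$ moves its segment back and forth between $B_j$ and $B_{j-1}$. The one empty block thereby travels to the right end and back, carrying one instruction per round trip.

We number the instructions and two further messages, $\mathit{back}$ and $\mathit{halt}$. We describe each controller as a nondeterministic procedure that emits a left word and a right word, and that rejects if a test fails. A word $w$ directed to a block is emitted as $[w]$. Each of $C_0,\dots,C_g$ keeps its own copy of the head position, updates it after every instruction, and tests that the end markers are read exactly at their positions.

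The controller $C_0$ repeatedly guesses an instruction $d$, emits its code to the left, and emits $\mathit{send}(d)\,\mathit{recv}(\mathit{back})$ to the right. It ends by emitting $\mathit{send}(\mathit{halt})$ to the right.

The controller $C_{g+1}$ emits to the left any number of words $\mathit{recv}(d)\,\mathit{send}(\mathit{back})$ for instructions $d$, followed by $\mathit{recv}(\mathit{halt})$. It emits nothing to the right.

For $1\le j\le g$, the controller $C_j$ holds a checksum, initially $\chi((x^j)^\dagger)$, and repeats the following.

1. Guess an instruction or $\mathit{halt}$, call it $d$, and emit $\mathit{recv}(d)$ to the left.
2. Guess $z\in\mathbb Z_q^m$ from left to right, emitting $R(z^\dagger)$ to the right. Test that $\chi(z^\dagger)$ is the stored checksum. If $d$ is an instruction, also emit $W(z')$ to the left during this pass, and afterwards store $\chi(z')$. Here $z'=z$ unless the head is on a tape cell of segment $j$. In that case, test that this cell holds the symbol read by $d$, and obtain $z'$ by writing as $d$ prescribes.
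3. Emit $\mathit{send}(d)$ to the right. If $d=\mathit{halt}$, stop. Otherwise emit $\mathit{recv}(\mathit{back})$ to the right.
4. Guess $y\in\mathbb Z_q^m$ from right to left, emitting $R(y)$ to the left and $W(y^\dagger)$ to the right. Test that $\chi(y)$ is the stored checksum, and store $\chi(y^\dagger)$.
5. Emit $\mathit{send}(\mathit{back})$ to the left.

**Remark 3.** A controller needs only $O(\log s)$ bits of memory. In steps 2 and 4, the two emitted words treat the symbols in the order in which they are guessed. Each stage of $W$ or $R$ depends only on its index, the current symbol and the current type of the suffix. The value $H$ can be updated from the symbol counts when a symbol is added at either end of a word. So no segment is ever held in memory.

**Remark 4.** Each controller can be built from $O(\log s)$ transducers with at most three states.

By Remark 3, all controllers are instances of one nondeterministic Turing machine on a tape of length $O(\log s)$, with the parameters written on that tape. We may assume that the machine emits left bits only on its first cell and right bits only on its last cell, and that it has a single accepting configuration.

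As in [9], represent each cell by a transducer that stores the symbol of the cell and, if the head is there, the state of the machine. A head move is a joint step whose letter names the new state and the direction. Encode these letters by binary words of equal length. By Lemma 1 this does not change the relation of the chain. The resulting transducers come from a finite list that does not depend on $s$, and Theorem 1 replaces each of them by a fixed chain.

**Theorem 2.** Let $q\ge3$, $s\ge2$ and $x\in\mathbb Z_q^s$. The chain $\mathit{Tape}(x)$ consists of $s+O(\sqrt{s\log s})$ transducers with at most $q$ states and can be computed in polynomial time. It accepts $(U,V)$ iff $V$ is empty and $U$ encodes a sequence of instructions that is valid for $x$.

*Proof.* By Remark 4, the chain can be computed in polynomial time, and its length is
$$(g+1)(m+4)+(g+2)\,O(\log s)=s+O\Big(m+\frac sm\log s\Big)=s+O(\sqrt{s\log s}).$$

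By Lemma 1, the chain accepts iff one can choose an accepting computation of each controller such that every $B_j$ accepts the words emitted toward it. In any such computation, the word from $C_{j+1}$ to $B_j$ is passive, and the word from $C_0$ to $B_0$ is active. For $j\ge1$, the word from $C_j$ to $B_j$ becomes active when $W((x^j)^\dagger)$ is put in front. The checksum tests ensure that each writing, together with the following reading, forms a session.

By Lemmas 6 and 7, all blocks accept iff neighboring controllers use the same messages and all sessions are faithful. The first condition says that all controllers process the same instructions, namely those encoded by $U$. The second says that each $C_j$ first reads $x^j$ and afterwards always reads what it last wrote.

Under these conditions, induction on the rounds shows that the word $z$ in step 2 is the true content of segment $j$. The remaining tests therefore succeed iff the instruction sequence is valid for $x$. Conversely, for a valid sequence the controllers can meet both conditions by guessing the true instructions and contents. ∎

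We now attach a control to the left end of the tape. A **linear bounded automaton with $q$ tape symbols** is a nondeterministic finite control whose moves are instructions. It starts with its input on the tape.

**Theorem 3.** Let $q\ge3$, and let $M$ be a fixed linear bounded automaton with $q$ tape symbols. From an input $x$ of length $s\ge2$ one can compute in polynomial time a linear interaction system and a global state that is reachable iff $M$ accepts $x$. The system has $s+O(\sqrt{s\log s})$ components with at most $q$ local states each. If the state is reachable, its distance is at least the length of a shortest accepting computation of $M$ on $x$.

*Proof.* The control of $M$ is a fixed transducer that emits to the right the codes of the instructions along a path from the initial state to an accepting state. Replace it by a chain from Theorem 1, append $\mathit{Tape}(x)$, and apply Remark 1.

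By Lemma 1 and Theorem 2, the words exchanged between the two parts on paths to the final state are exactly the encoded accepting computations of $M$ on $x$. Every letter of such a word takes one global transition. ∎

**Theorem 4.** For every $q\ge3$ there is a constant $c$ such that, for all sufficiently large $n$,
$$q^{\,n-c\sqrt{n\log n}}\ \le\ D_q(n)\ <\ q^n.$$
In particular, $D_q(n)^{1/n}$ tends to $q$.

*Proof.* Let $M$ be the deterministic automaton that repeatedly increments its tape contents as a number in base $q$ and accepts on overflow. On input $0^s$ it takes at least $q^s$ steps. Theorem 3 gives a system with at most $s+c_0\sqrt{s\log s}$ components, for a constant $c_0$, and a state at distance at least $q^s$.

For $s=n-\lceil c_0\sqrt{n\log n}\,\rceil$ there are at most $n$ components. Fill up the chain on the right with one-state transducers that have no transitions. ∎

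Finally we compare lines with unrestricted systems. SETH [5] asserts that for every $\eta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$. Call a linear system **almost $q$-bounded** if every component but the first has at most $q$ local states. For such a system $\mathit{Sys}$ with $n$ components, exhaustive search takes time $q^n\,|\mathit{Sys}|^{O(1)}$.

**Theorem 5.** Let $q\ge3$.

a) For every $\delta>0$, reachability in an arbitrary interaction system with $N$ global states reduces in polynomial time to reachability in an almost $q$-bounded linear system with at most $(1+\delta)\log_qN+O(1)$ components.

b) Assuming SETH, for no $0<\varepsilon<q-1$ can reachability in almost $q$-bounded linear systems with $n$ components be decided in time $(q-\varepsilon)^n\,|\mathit{Sys}|^{O(1)}$.

*Proof.* a) Fix an integer $h\ge2/\delta$. Partition the components greedily into groups, closing a group as soon as it has at least $q^h$ joint states. There are at most $1+(\log_qN)/h$ groups, each with polynomially many joint states. Store the joint state of each group as a number in base $q$. This wastes less than one cell per group, so a tape of length $s\le(1+\delta/2)\log_qN+O(1)$ suffices. Let $x$ encode the initial state.

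The first component repeatedly chooses an interaction. For each participant it walks to the participant's group, reads the group into its own state, chooses a transition with the required port, and writes the result back. It gets stuck if no such transition exists. Between two interactions it may compare the tape with the target, and it enters its final state if they agree.

This transducer has polynomial size. Append $\mathit{Tape}(x)$. Theorem 2 gives correctness, and the number of components is $s+o(s)+O(1)\le(1+\delta)\log_qN+O(1)$.

b) Suppose that such an algorithm exists. Choose $\delta>0$ with $(1+\delta)\log_q(q-\varepsilon)=1-\eta$ for some $\eta>0$. By a), reachability in arbitrary interaction systems is decidable in time $N^{1-\eta}$ times a polynomial.

A CNF formula $F$ on $\nu$ variables yields an interaction system with one two-state component per variable and a coordinator with $O(\nu+|F|)$ states. The coordinator assigns the variables, tests one literal of each clause, and resets the variables. It can finish iff $F$ is satisfiable. Here $N=2^\nu\,O(\nu+|F|)$, so satisfiability is decidable in time $2^{(1-\eta)\nu}$ times a polynomial. This contradicts SETH. ∎

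## 6 Conclusion and Related Work

For every $q\ge3$, restricting the architecture to a line leaves the exponential growth rate of shortest paths at $q$. So no method that explores only paths of length $(q-\varepsilon)^n$ is complete for these systems. We have not determined the lower-order term in Theorem 4. Our term $\sqrt{n\log n}$ balances one empty block against the controllers. The time bound of Theorem 5 uses one large component to hold the description of the instance, and we do not prove it for lines in which all components are bounded.

The closest earlier work is [9]. Theorem 3 refines its reduction by lowering the number of local states from $(|P|+1)|\Gamma|$ to $|\Gamma|$, for $|\Gamma|\ge3$, at the price of $o(s)$ additional components. Wrochna [12] proves PSPACE-completeness for reconfiguring words under local constraints over a fixed alphabet. Alaniz et al. [1] record PSPACE-completeness for one-dimensional surface reaction networks with 17 species, from a construction of Qian and Winfree. In both settings the rules are the same at every position, which we do not require. These results concern hardness rather than the base of the exponential, and we know of no earlier construction for lines that attains base $q$. Conditional barriers to beating the product construction are known for the intersection of finite automata [6], where all automata synchronize on every letter.

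Several ingredients come from elsewhere. The cyclic exchange rule is due to Evans, Kafri, Koduvely and Mukamel [2], who studied phase separation, and $H$ is a variant of their long-range energy function. Allowing one-sided errors and excluding them by a final comparison is familiar from lower bounds for lossy counter machines [11]. Theorem 1 is related to the factorization of rational relations into an end marking, morphisms and inverse morphisms [7, 4], in which the factors may have arbitrarily many states. The way the controllers hand over a message by counting particles also recalls the use of synchronous message exchange for composing processes in [8]. To our knowledge, the use of the exchange rule as a memory and channel that can be checked from both ends, in Lemmas 5 to 7, is new.
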